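# Working-set ADMM for the truncated squared hinge loss SVM is slow or nonconvergent at off-center hyperplanes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; Working set; Iteration lower bound; Exact convergence rate; Nonconvergence

## Abstract

Wang, Li and Wang train the truncated squared hinge loss SVM by an ADMM with a working set. They bound the cost of one iteration and show that the limit of the iterates, if it exists, is a local minimizer. We show how far these results can be improved. We consider $m$ independent samples in fixed dimension, with positive, continuous, light-tailed class densities, and a fixed start such as the recommended one. Let $t_0$ and $t_1$ be the signed distances from a hyperplane to the origin and to the sample mean, with $|t_1|$ bounded away from zero and infinity.

For all parameter values, reaching such a hyperplane with working sets of size $S=o(m)$ takes $\Omega(m^2/(S+\log m)^2)$ iterations. Now fix the loss weight and a dual step in $(0,2)$, and let $|t_0|$ also be bounded away from zero. If $t_0t_1<0$, the method does not converge to the hyperplane, whatever the penalty $\tau$. If it does converge, then $\tau=\Omega(m^{2/3}/\log m)$ and its linear convergence factor is
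$$1-\frac{3+o(1)}{\tau m\,t_0t_1}.$$
These statements hold with probability tending to one. Updating the intercept on the working set, with unit dual step, removes the local instability and improves the local rate by a factor of order $m$.

## 1. Introduction

A linear support vector machine (SVM) [2] learns a hyperplane $\langle\mathbf w,\mathbf x\rangle+b=0$ from samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$. For large and noisy training sets, Wang, Li and Wang [1] proposed the $L_{ts}$-SVM
$$\min_{\mathbf w,b}\ \frac12\|\mathbf w\|^2+\eta\sum_{i=1}^m\ell_{ts}\big(1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big),\qquad \ell_{ts}(r):=\min\{1,\max\{r,0\}^2\}. \tag{1}$$
Their solver, $L_{ts}$-ADMM, is an alternating direction method of multipliers that computes $\mathbf w$ from a small working set of samples. They prove that the limit of a convergent run is a local minimizer [1, Theorem 4.2] and that a small working set makes each iteration cheap [1, Section 4.3]. This leaves open whether a suitable penalty makes the run converge, and how many iterations it needs. We study both questions on random data.

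### 1.1. Related work

**a) ADMM with a working set.** The scheme is due to Wang, Shao, Zhou, Zhang and Xiu [3], who used the $0/1$ loss. Their convergence theorem is also conditional, and they describe it as difficult to improve. The scheme continues to be applied to new losses [4]. We know of no earlier iteration lower bound or exact rate for it.

**b) Convergence for large penalties.** Under regularity conditions, standard nonconvex ADMM converges once the penalty is large [5–8]. These results do not cover a method that discards samples and resets their multipliers.

**c) Counterexamples and lower bounds.** Chen, He, Ye and Yuan [9] disproved the convergence of three-block ADMM by finding an iteration matrix with spectral radius above one. Recent nonconvex examples include a two-cycle [8] and an instance that fails for all large penalties [7]. Iteration lower bounds for a bundle method for SVM appear in [10]. These instances are specially constructed, whereas our results concern typical samples.

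**d) Local analysis.** We follow Boley [11] in studying ADMM through its affine map on a fixed active set. The usual proof that unstable fixed points are avoided [12] needs a random start and a locally invertible map. Neither is available here, so we use an algebraic argument.

**e) Sparsity.** Standard convex SVMs have linearly many support vectors on noisy data [13], and truncating the loss reduces this number in practice [14]. Our bounds show what this sparsity costs $L_{ts}$-ADMM.

### 1.2. $L_{ts}$-ADMM on random data

The algorithm has a penalty $\tau>0$, a dual step $\rho>0$ and a multiplier $\boldsymbol\beta$. Put $\mathbf u:=-\boldsymbol\beta/\tau$ and $R:=\sqrt{1+2\eta/\tau}$. With the notation of Table 1, let $\mathbf g:=\mathbf r+\mathbf u$, which is the argument of the proximal step. The working set is
$$\Gamma_k:=\{i:0<g_i^k<R\}\cup\{i:g_i^k=R,\ u_i^k\ne0\}. \tag{2}$$
The auxiliary variable $\mathbf d^{k+1}$ equals $(1-c)\mathbf g^k$ on $\Gamma_k$ and $\mathbf g^k$ elsewhere. The proximal operator gives $c=1-R^{-2}$, while the update printed in [1, (32)] has $c=1-R^{-1}$. Our results cover both. In either case, with $\gamma:=\tau c/(1-c)$,
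$$(1-c)R\le1,\qquad c\le 2(R-1)/R,\qquad 2\eta/(R+1)\le\gamma\le2\eta. \tag{3}$$
Substituting $\mathbf d^{k+1}$ into [1, (35), (38), (39)] gives
$$\mathbf w^{k+1}=\tau\sum_{i\in\Gamma_k}\big(cy_ig_i^k-\langle\mathbf x_i,\mathbf w^{k+1}-\mathbf w^k\rangle\big)\mathbf x_i, \tag{4}$$
$$F^{k+1}=F^k+\frac cm\sum_{i\in\Gamma_k}y_ig_i^k,\qquad\text{where }F^k=\langle\mathbf w^k,\bar{\mathbf x}\rangle+b^k, \tag{5}$$
$$u_i^{k+1}=u_i^k+\rho\big(r_i^{k+1}-(1-c)g_i^k\big)\quad(i\in\Gamma_k),\qquad u_i^{k+1}=0\quad(i\notin\Gamma_k). \tag{6}$$
*The run* starts from $\mathbf u^0=\mathbf0$ and fixed $\mathbf w^0\ne\mathbf0$ and $b^0$, as in [1]. It *converges* if $(\mathbf w^k,b^k,\mathbf u^k)$ does. The following assumption holds throughout.

**Assumption 1.1.** The dimension $n$ is fixed and the samples are independent, with $\mathbb P(y=\pm1,\ \mathbf x\in A)=\int_Ap_{\pm1}$. The functions $p_{\pm1}$ are continuous, positive and at most $a_1e^{-a_2\|\mathbf x\|}$ for some $a_1,a_2>0$.

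This includes Gaussian classes, with or without flipped labels.

**Definition 1.1.** Fix $\delta\in(0,1)$. For $\mathbf w\ne\mathbf0$, let $t_0:=b/\|\mathbf w\|$ and $t_1:=F/\|\mathbf w\|$. The point $(\mathbf w,b)$ is *off-center* if $\delta\le|t_1|\le1/\delta$. It is *regular* if, in addition, $|t_0|\ge\delta$.

Thus $t_0t_1<0$ means that the hyperplane separates the origin from the sample mean. The synthetic data of [1] are balanced and centered, so their Bayes hyperplane lies in the excluded case $t_0=0$, $t_1\to0$.

### 1.3. Our contributions

Items (i)–(iii) hold under Assumption 1.1 with probability tending to one.

**(i) An iteration lower bound.** For all parameter values, an off-center iterate whose last two working sets contain $S=o(m)$ samples appears only after $\Omega(m^2/(S+\log m)^2)$ iterations. No convergence is assumed; see Theorem 3.1.

**(ii) The exact rate.** Fix $\eta$ and $\rho\in(0,2)$. Convergence to a regular point has factor $1-(3+o(1))/(\tau mt_0t_1)$, so each further digit asymptotically costs $\Omega(m^{5/3}/\log m)$ iterations; see Theorem 4.2.

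**(iii) Nonconvergence for every penalty.** In the same setting, the run does not converge to any regular point with $t_0t_1<0$. For two Gaussian classes, this excludes every limit with test error at most $4.9\%$, although the global minimizers have error below $2\%$; see Corollary 5.1.

**(iv) A local repair.** With $\rho=1$ and the intercept included in the working-set step, these fixed points become attracting and the rate improves by a factor of order $m$; see Proposition 4.1.

### 1.4. Organization

Section 2 gives sampling estimates and describes the possible limits. Section 3 proves the iteration lower bound. Section 4 treats the rate, nonconvergence and the repair. Section 5 works out the Gaussian example, and Section 6 concludes.

### 1.5. Notation

**Table 1.** List of notation.

| Notation | Description |
|---|---|
| $\bar{\mathbf x}$, $\boldsymbol\mu$ | Sample mean and expectation of the features |
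| $f_i$, $z_i$, $r_i$ | $\langle\mathbf w,\mathbf x_i\rangle+b$, $\ y_if_i$, $\ 1-z_i$ |
| $F$ | $\langle\mathbf w,\bar{\mathbf x}\rangle+b$ |
| $h$, $\boldsymbol\nu$ | The norm of $\mathbf w$, and $\mathbf w/h$ |
| $\mathbf x^\perp$ | Projection of $\mathbf x$ onto $\boldsymbol\nu^\perp$ |
| $\mathbf 1$ | Vector of ones |

The parameters $\eta,\tau,\rho$ are nonrandom and may depend on $m$ unless they are called fixed. "With high probability" means with probability tending to one as $m\to\infty$. The symbols $C,\lesssim,\asymp,O,o$ may depend on the distribution, $\delta$, the start and the fixed parameters. They never depend on $\tau$ or on the point considered.

## 2. Preliminaries

### 2.1. Samples in a slab

Let $D:=1/\delta+\|\boldsymbol\mu\|+2$.

**Lemma 2.1.** *With high probability, the following hold simultaneously.*

*(i) $\|\bar{\mathbf x}-\boldsymbol\mu\|\le m^{-1/4}$ and $\max_i\|\mathbf x_i\|\le\log^2m$.*

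*(ii) For all $t>0$ and all $(\mathbf w,b)$ with $F\ne0$, we have $\#\{i:|f_i|\le t\}\lesssim mt/|F|+\log m$.*

*(iii) For all unit vectors $\boldsymbol\nu$ and intervals $I\subseteq[-D,D]$, we have $m|I|\lesssim\#\{i:y_i=1,\ \langle\boldsymbol\nu,\mathbf x_i\rangle\in I\}+\log m$.*

*(iv) Uniformly over $|t_0|\le D$, $m^{1/4}\le h\le m^{1/2}$, $y=\pm1$ and polynomials $Q$ of degree at most two with bounded coefficients,*
$$\frac hm\sum_{i:\,y_i=y,\ 0<z_i<1}Q(z_i,\mathbf x_i^\perp)=\int_0^1\!\!\int_{\boldsymbol\nu^\perp}Q(z,\boldsymbol\xi)\,p_y(\boldsymbol\xi-t_0\boldsymbol\nu)\,d\boldsymbol\xi\,dz+o(1).$$
*For $n=1$, the inner integral means evaluation at $\boldsymbol\xi=\mathbf 0$.*

**Proof.** Part (i) follows from Chebyshev's inequality and the tail bound. For the rest, we use the relative deviation inequality of Vapnik and Chervonenkis [15, Theorem 5.1]. For a class of finite VC dimension, with high probability the empirical measure satisfies
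$$|\mathbb P_m(A)-\mathbb P(A)|\lesssim\sqrt{\mathbb P(A)\log m/m}+\log m/m \tag{7}$$
for every $A$ in the class. We take the sets defined by a label and at most four polynomial inequalities of degree at most two.

(ii) The claim is trivial if $\mathbf w=\mathbf0$ or $|F|\le2t$. Otherwise, each real $a$ with $|ha+b|\le t$ satisfies $|F|/2\le h|\langle\boldsymbol\nu,\bar{\mathbf x}\rangle-a|\lesssim h(1+|a|)$. The density of $\langle\boldsymbol\nu,\mathbf x\rangle$ at such $a$ is $\lesssim1/(1+|a|)\lesssim h/|F|$. The slab has width $2t/h$, so its probability is $\lesssim t/|F|$. Now apply (7).

(iii) The set has probability $\gtrsim|I|$, because $p_1$ is bounded below on compact sets. Apply (7) again.

(iv) The expectation of the left side is the same integral with $p_y$ evaluated at $\boldsymbol\xi+(yz/h-t_0)\boldsymbol\nu$. Uniform continuity and the tail bound make the difference $o(1)$. Restricting to $\|\mathbf x\|\le\log^2m$ leaves the sum unchanged and changes its expectation by $o(1)$. On this part of the slab $|Q|\lesssim\log^4m$, and the slab has probability $\lesssim1/h$. Integrating (7) over the level sets of $\pm Q$ bounds the deviation by $O(\sqrt{h/m}\,\log^5m)=o(1)$. □

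From now on we work on this event, with $m$ large. An off-center point has $|t_0|\le D-1$. Hence, by (iii), every interval $I$ whose closure contains $0$ satisfies
$$m\min\{1,|I|/h\}\lesssim\#\{i:y_i=1,\ f_i\in I\}+\log m. \tag{8}$$

### 2.2. Limits of the iteration

The next lemma applies in particular to fixed points, which are limits of constant sequences.

**Lemma 2.2.** *Almost surely, every limit of (2), (4)–(6) with $\mathbf w\ne\mathbf0$, from any start, is a fixed point. No $r_i$ lies in $[1,R]$. The working set equals $\Gamma:=\{i:0<z_i<1\}$ in a neighborhood of the limit, and*
$$\mathbf w=\gamma\sum_{i\in\Gamma}y_ir_i\mathbf x_i,\qquad\sum_{i\in\Gamma}y_ir_i=0,\qquad h^2=\gamma\sum_{i\in\Gamma}z_i(1-z_i). \tag{9}$$

**Proof.** As in [1, Theorem 4.2], take limits along a working set $\Gamma$ that occurs infinitely often. On $\Gamma$ we obtain $r_i=(1-c)g_i\in[0,(1-c)R]$. Off $\Gamma$ we obtain $u_i=0$ and $r_i=g_i\notin(0,R)$. Equations (4) and (5) give the first two identities in (9). The third follows by taking the inner product of the first with $\mathbf w$.

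Since $\mathbf w\ne\mathbf0$, (9) shows that $\Gamma$ contains both labels. It also shows that $(\mathbf w,b)$ is the unique minimizer of
$$\|\mathbf w\|^2/\gamma+\sum_{i\in\Gamma}(y_i-f_i)^2. \tag{10}$$
For fixed labels and fixed $\Gamma$, each residual $r_i$, $i\in[m]$, of this minimizer is a rational function of the features. It is nonzero when all features vanish. It tends to zero when $\mathbf x_j=ty_j\mathbf1$ for all $j$ and $t\to\infty$. So it is nonconstant, and almost surely it avoids $\{0,(1-c)R,R\}$ for all of the finitely many choices of $\Gamma$. Then no $g_i$ equals $0$ or $R$, and the remaining claims follow from (2) and (3). □

The samples in $\Gamma$ are the support vectors, and we write $N:=|\Gamma|$. At an off-center fixed point, (8) with $I=(1-R,0)$ gives
$$R-1\lesssim h\log m/m. \tag{11}$$

## 3. Iteration lower bound for $L_{ts}$-ADMM

A small working set at an off-center hyperplane requires a large value of $|F|$. We show that $|F^k|$ grows at most like $\sqrt k$ over the relevant range. The first step is to locate the working set.

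**Lemma 3.1.** *Along the run, $|u_i^k|\le R$ and $|f_i^k|\le3R$ for all $i\in\Gamma_k$.*

**Proof.** If $k=0$ or $i\notin\Gamma_{k-1}$, then $u_i^k=0$. Otherwise, substituting $r_i^k=g_i^k-u_i^k$ into (6) gives
$$(1+\rho)u_i^k=u_i^{k-1}+\rho\big(g_i^k-(1-c)g_i^{k-1}\big).$$
Both $g_i^k$ and $g_i^{k-1}$ lie in $(0,R]$, so $|u_i^k|\le R$ by induction. Hence $|f_i^k|=|1-g_i^k+u_i^k|\le3R$. □

**Lemma 3.2.** *Let $2|F^0|<B\le Rm/\log m$. If $|F^k|\ge B$, then $k\gtrsim B^2/(cR^2)$.*

**Proof.** We may take the first such $k$. For $j<k$, Lemmas 3.1 and 2.1(ii) give
$$|F^j|\,|\Gamma_j|\lesssim Rm+|F^j|\log m\lesssim Rm.$$
By (5), $|F^{j+1}-F^j|\le cR|\Gamma_j|/m$. Therefore
$$(F^{j+1})^2-(F^j)^2\le2cR|F^j||\Gamma_j|/m+c^2R^2\lesssim cR^2.$$
Summing over $j<k$ yields $3B^2/4\lesssim kcR^2$. □

**Theorem 3.1** (Iteration lower bound). *There is a constant $C$, independent of $\eta,\tau,\rho$, such that the following hold with high probability.*

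*(i) If $k\ge1$, the iterate $(\mathbf w^k,b^k)$ is off-center and $S:=|\Gamma_{k-1}\cup\Gamma_k|\le m/C$, then*
$$k\ge\frac{m^2}{C(S+\log m)^2}.$$

*(ii) Suppose the run converges to an off-center point with $N\le m/C$ support vectors, and let $F^*:=\lim F^k$. Then every $k$ with $|F^k-F^*|\le|F^*|/2$ satisfies*
$$k\ge\frac{m^2}{C(N+\log m)\log m}.$$

**Proof.** (i) A sample with $0<r_i^k<R$ either lies in $\Gamma_{k-1}$, or has $u_i^k=0$ and so lies in $\Gamma_k$. Apply (8) with $I=(1-R,1)$. For large $C$ the minimum in (8) cannot equal $1$, so $h\gtrsim Rm/(S+\log m)$. Thus
$$|F^k|\ge\delta h\ge B:=\frac{Rm}{C_1(S+\log m)}$$
for a constant $C_1\ge1$. Since $F^0=O(1)$ and $R>1$, we have $B>2|F^0|$ for large $C$. Lemma 3.2 and $c<1$ give the claim.

(ii) At the limit, Lemma 2.2 and (8) likewise give $h\gtrsim Rm/(N+\log m)$. Apply Lemma 3.2 with $B:=\min\{\delta h/2,\ Rm/\log m\}$. If $B=Rm/\log m$, then $k\gtrsim m^2/\log^2m$, which suffices. Otherwise, (3) and (11) give $cR^2\lesssim Rh\log m/m$, and so
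$$k\gtrsim\frac{hm}{R\log m}\gtrsim\frac{m^2}{(N+\log m)\log m}.\qquad\square$$

Part (i) does not use (4). It therefore holds for every rule for updating $\mathbf w$ and for every stopping criterion.

## 4. Exact rate and nonconvergence of $L_{ts}$-ADMM

In this section, $\eta>0$ and $\rho\in(0,2)$ are fixed and $\tau$ is arbitrary. This includes all dual steps allowed in [1].

### 4.1. Geometry of fixed points

**Lemma 4.1.** *Every off-center fixed point satisfies*
$$h\asymp m^{1/3},\quad N\asymp m^{2/3},\quad\gamma\asymp1,\quad c\asymp1/\tau\lesssim m^{-2/3}\log m, \tag{12}$$
$$\sum_\Gamma z_i=\big(\tfrac12+o(1)\big)N,\qquad h^2=\big(\tfrac16+o(1)\big)\gamma N,\qquad\sum_\Gamma f_i\,(1,\mathbf x_i^\perp)=o(N). \tag{13}$$
*Moreover, for all $\alpha,\alpha'\in\mathbb R$ and $\boldsymbol\xi\perp\boldsymbol\nu$,*
$$\sum_\Gamma\big(\alpha f_i+\alpha'+\langle\boldsymbol\xi,\mathbf x_i^\perp\rangle\big)^2\gtrsim N(\alpha^2+\alpha'^2+\|\boldsymbol\xi\|^2). \tag{14}$$

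**Proof.** By (9) and (3), $h^2\le\eta N/2\lesssim m$. Then (11) gives $R=1+o(1)$, so $\gamma\asymp1$ and $c\asymp1/\tau$.

Put $\Delta:=\min\{1,1/h\}\gtrsim m^{-1/2}$. By Lemma 2.1(iii), $\gtrsim m\Delta$ positive samples have $z_i/h\in(\Delta/4,\Delta/2)$. Each of them has $z_i(1-z_i)\ge h\Delta/8$. Hence (9) gives $h\gtrsim m\Delta^2$, which forces $h>1$ and $h^3\gtrsim m$. Conversely, Lemma 2.1(ii) gives $h^2\lesssim N\lesssim m/h$. Together with (3) and (11), this proves (12).

Now Lemma 2.1(iv) applies. The first two claims of (13) follow from (9), $\int_0^1z\,dz=1/2$ and $\int_0^1z(1-z)\,dz=1/6$. Since $\int_0^1(2z-1)\,dz=0$, we also have $\sum_\Gamma y_i(2z_i-1)(1,\mathbf x_i^\perp)=o(N)$. By (9), $\sum_\Gamma y_i(1-z_i)(1,\mathbf x_i^\perp)=\mathbf0$. Adding these two sums proves the third claim.

Finally, (14) follows from Lemma 2.1(iv) with $y=1$. Indeed, $p_1$ is bounded below on compact sets, and $z$, $1$ and the coordinates of $\boldsymbol\nu^\perp$ are linearly independent on the product of $[0,1]$ with the unit ball. □

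Let $X$ be the $N\times n$ matrix with rows $\mathbf x_i^\top$, $i\in\Gamma$. Define
$$\mathbf q(\varepsilon):=(\varepsilon I+X^\top X)^{-1}X^\top\mathbf1,\qquad\sigma(\varepsilon):=N-\mathbf1^\top X\mathbf q(\varepsilon).$$
These two quantities will determine the spectrum of the iteration.

**Lemma 4.2.** *At every regular fixed point, $X^\top X\succeq(N/C)I$. Uniformly for complex $\varepsilon$ in a bounded set,*
$$\mathbf q(\varepsilon)=-\frac{\boldsymbol\nu}{t_0}+o(1),\qquad1-\bar{\mathbf x}^\top\mathbf q(\varepsilon)=\frac{t_1}{t_0}+o(1),\qquad\sigma(\varepsilon)=\frac{2/\gamma+\varepsilon}{t_0^2}+o(1).$$

**Proof.** The matrix bound follows from (14), because $\langle\boldsymbol\nu,\mathbf x_i\rangle=f_i/h-t_0$ and $|t_0|\ge\delta$.

Put $\varepsilon_0:=1/\gamma$ and $V(\mathbf w'):=\|X\mathbf w'+b\mathbf1\|^2+\varepsilon_0\|\mathbf w'\|^2$. The minimizer of $V$ is $\widehat{\mathbf w}:=-b\,\mathbf q(\varepsilon_0)$, and its minimum is $b^2\sigma(\varepsilon_0)$. By (9), $V(\mathbf w)=\sum_\Gamma z_i\le N$. Write $\widehat{\mathbf w}=\alpha\mathbf w+\boldsymbol\xi$ with $\boldsymbol\xi\perp\mathbf w$. Then
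$$\langle\widehat{\mathbf w},\mathbf x_i\rangle+b=\alpha f_i+(1-\alpha)b+\langle\boldsymbol\xi,\mathbf x_i^\perp\rangle.$$
By (14), both $(1-\alpha)b$ and $\boldsymbol\xi$ are $O(1)$. Since $|b|\ge\delta h\to\infty$, we get $\alpha=1+o(1)$ and $\mathbf q(\varepsilon_0)=-\boldsymbol\nu/t_0+o(1)$. Expanding the square and using (13) gives
$$V(\mathbf w)\ge V(\widehat{\mathbf w})\ge\alpha^2V(\mathbf w)-o(N).$$
Therefore $\sigma(\varepsilon_0)=(1+o(1))N/(2h^2t_0^2)=3/(\gamma t_0^2)+o(1)$.

For general $\varepsilon$, the resolvent identity gives
$$\mathbf q(\varepsilon)-\mathbf q(\varepsilon_0)=-(\varepsilon-\varepsilon_0)(\varepsilon I+X^\top X)^{-1}\mathbf q(\varepsilon_0)=O(1/N)$$
and $\sigma(\varepsilon)-\sigma(\varepsilon_0)=(\varepsilon-\varepsilon_0)\mathbf q(\varepsilon)^\top\mathbf q(\varepsilon_0)$. The claims follow, since $t_1=t_0+\langle\boldsymbol\nu,\bar{\mathbf x}\rangle$. □

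### 4.2. Spectrum of the iteration

While the working set equals $\Gamma$, the iteration is affine. Let $\boldsymbol\zeta=(\tilde{\mathbf w},\tilde b,\mathbf v)$ be the deviation of $(\mathbf w,b,(y_iu_i)_{i\in\Gamma})$ from the fixed point, and put $\boldsymbol\phi:=X\tilde{\mathbf w}+\tilde b\mathbf1$. With $+$ marking the next iterate, (4)–(6) become
$$\begin{aligned}
\tilde{\mathbf w}^+&=\tau X^\top\big(c(\mathbf v-\boldsymbol\phi)-X(\tilde{\mathbf w}^+-\tilde{\mathbf w})\big),\\
\tilde b^++\bar{\mathbf x}^\top\tilde{\mathbf w}^+&=\tilde b+\bar{\mathbf x}^\top\tilde{\mathbf w}+c\,\mathbf1^\top(\mathbf v-\boldsymbol\phi)/m,\\
\mathbf v^+&=(1-\rho)\mathbf v+\rho\big(c(\mathbf v-\boldsymbol\phi)-\boldsymbol\phi^++\boldsymbol\phi\big).
\end{aligned}\tag{15}$$
Write this as $A_1\boldsymbol\zeta^+=A_0\boldsymbol\zeta$, where $\det A_1=\det(I+\tau X^\top X)>0$. The eigenvalues of $J:=A_1^{-1}A_0$ are the roots of $P(\lambda):=\det(\lambda A_1-A_0)$. Set
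$$s:=\lambda-1,\quad\omega:=s+\rho(1-c),\quad\psi:=\frac{c\,((1+\rho)\lambda-1)}{\omega},\quad M:=\lambda I+\tau(s+\psi)X^\top X.$$
The last block row of $(\lambda A_1-A_0)\boldsymbol\zeta$ is $\omega\mathbf v+\rho(c+s)\boldsymbol\phi$. Eliminating $\mathbf v$ thus replaces $c(\mathbf v-\boldsymbol\phi)$ by $-\psi\boldsymbol\phi$, and
$$P=\omega^N\det\begin{bmatrix}M&\tau\psi X^\top\mathbf1\\ s\bar{\mathbf x}^\top+\psi\mathbf1^\top X/m&s+\psi N/m\end{bmatrix}.$$
For fixed $X$, this is affine in $\bar{\mathbf x}$, with
$$\nabla_{\bar{\mathbf x}}P=-\tau s\psi\,\omega^N\operatorname{adj}(M)X^\top\mathbf1. \tag{16}$$
If $\omega$, $s+\psi$ and $\det M$ are nonzero, a second elimination gives $P=\omega^N\det M\cdot\Theta/(s+\psi)$, where
$$\Theta:=s^2+s\psi\Big(1-\bar{\mathbf x}^\top\mathbf q(\varepsilon)+\frac Nm\Big)+\frac{\psi^2\sigma(\varepsilon)}m,\qquad\varepsilon:=\frac{\lambda}{\tau(s+\psi)}. \tag{17}$$
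Since $M=\tau(s+\psi)(\varepsilon I+X^\top X)$, Lemma 4.2 shows that $M$ is invertible whenever $\varepsilon=O(1)$.

**Theorem 4.1** (Spectrum). *With high probability, at every regular fixed point, $J$ has a real eigenvalue*
$$\lambda_*=1-\frac{3+o(1)}{\tau m\,t_0t_1}\qquad\text{with}\qquad\nabla_{\bar{\mathbf x}}P(\lambda_*)\ne\mathbf0.$$
*If $t_0t_1<0$, it also has an eigenvalue $1+(|t_1/t_0|+o(1))c$. If $t_0t_1>0$, its spectral radius is $1-(3+o(1))/(\tau mt_0t_1)$.*

**Proof.** Put $a:=t_1/t_0$, so that $|a|\asymp1$. By (12), whenever $s=O(c)$ we have $\omega=\rho+o(1)$, $\psi=(1+o(1))c$ and $\tau\psi=\gamma+o(1)$.

(i) Let $s=-\theta/(\tau m)$, with $\theta$ real and bounded. Then $\varepsilon=1/\gamma+o(1)$, and Lemma 4.2 gives
$$\tau m\,\Theta/\psi=-a\theta+3/t_0^2+o(1).$$
The intermediate value theorem yields a root at $\theta=3/(t_0t_1)+o(1)$. There $s,\psi,\omega,\det M$ and $\mathbf q(\varepsilon)$ are nonzero, so (16) is nonzero.

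(ii) Let $a<0$ and $s=\chi c$, with $\chi>0$ bounded. Then $\varepsilon=O(1)$ and $\Theta/c^2=\chi^2+a\chi+o(1)$. This gives a root at $\chi=|a|+o(1)$.

(iii) Let $a>0$, and let $\lambda$ be a complex eigenvalue with $|\lambda|\ge\lambda_*=1-O(c/m)$. Since $|1-\rho|<1$, we have $|\omega|\gtrsim|\lambda|$ and hence $0<|\psi|\le Cc$.

We claim that $|s+\psi|\gtrsim|s|+c$. This is clear if $|s|\ge2Cc$. Otherwise $\psi=(1+o(1))c$, and the claim follows from $|s+c|\ge|\lambda|-(1-c)\ge(1-o(1))c$. Consequently $|\varepsilon|\lesssim1/(\tau c)\lesssim1$, so $\Theta=0$. By Lemma 4.2, $\chi:=s/\psi$ solves
$$\chi^2+(a+o(1))\chi+\sigma(\varepsilon)/m=0,\qquad\sigma(\varepsilon)=O(1).$$
Thus $\chi=-a+o(1)$ or $\chi=O(1/m)$. The first case gives $|\lambda|=1-(a+o(1))c<\lambda_*$, which is impossible. In the second case $\varepsilon=1/\gamma+o(1)$, so $\chi=-(3+o(1))/(\gamma mt_0t_1)$. Hence $|\lambda|=1-(3+o(1))/(\tau mt_0t_1)$. □

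### 4.3. Behavior of the actual run

An unstable eigenvalue alone does not rule out convergence. The iteration is not invertible, so the run might land exactly in a stable subspace. The next lemma shows that this has probability zero.

**Lemma 4.3.** *Suppose that $\theta_0:=\max\{|1-\rho|+3\rho c,\ 1/(1+\rho)\}<1-3c/2$. Almost surely, the following holds. If the run converges to a point with $\mathbf w\ne\mathbf0$ and $\Gamma\ne[m]$, and $\lambda$ is a root of $P$ with $\nabla_{\bar{\mathbf x}}P(\lambda)\ne\mathbf0$, then*
$$\limsup_{k\to\infty}|F^k-F^*|^{1/k}\ge|\lambda|.$$

**Proof.** Fix the labels and a sequence of sets $\Gamma_0,\Gamma_1,\dots$ with $\Gamma_k=\Gamma$ for $k\ge K$, where $\emptyset\ne\Gamma\ne[m]$. There are countably many such choices, so by Lemma 2.2 it suffices to treat one.

(i) For arbitrary features $\mathsf x\in\mathbb R^{mn}$, apply (4)–(6) with these prescribed sets, ignoring (2). Let $F^*$ be the value of $F$ at the minimizer of (10). This minimizer, with $u_i=cr_i/(1-c)$ on $\Gamma$, is a fixed point of the final affine map. It and all iterates are rational in $\mathsf x$, with denominators that have no real zeros. By (15) and Cramer's rule,
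$$G(\lambda;\mathsf x):=\sum_{j\ge0}(F^{K+j}-F^*)\lambda^{-j-1}=\frac{T(\lambda;\mathsf x)}{E(\mathsf x)P(\lambda;\mathsf x)}$$
for large $|\lambda|$. Here $T$ and $E$ are polynomials and $E$ has no real zeros.

Use $\bar{\mathbf x}$ as a coordinate in place of one sample outside $\Gamma$. By (16), $P$ has total degree exactly one in $\bar{\mathbf x}$. Hence $P=P_0P_1$ in $\mathbb R[\lambda,\mathsf x]$, where $P_1$ is irreducible and $P_0$ does not involve $\bar{\mathbf x}$. In particular, $\nabla_{\bar{\mathbf x}}P=P_0\nabla_{\bar{\mathbf x}}P_1$.

(ii) We show that $P_1$ does not divide $T$. Suppose that it does. Then $G\,\nabla_{\bar{\mathbf x}}P$ is polynomial in $\lambda$ for every real $\mathsf x$. Take all features equal to $t\mathbf x_0$, where $t\ne0$ and $\mathbf x_0:=\mathbf w^0/\|\mathbf w^0\|^2$. Then (16) becomes
$$\nabla_{\bar{\mathbf x}}P=-\tau cNt\,(\lambda-1)\big((1+\rho)\lambda-1\big)\omega^{N-1}\lambda^{n-1}\mathbf x_0.$$
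So every pole of $(\lambda-1)G$ has modulus at most $\theta_0$.

For these data, $f_i^k=F^k$ for all $i$, $F^0=b^0+t$, and $F^*$ is the mean label on $\Gamma$. By (5) and (6), $F^k$ and $y_iu_i^k$ are affine in $t$. Denote their slopes by $\alpha_k$ and $v_i^k$. Subtracting $G$ at $t=1$ from $G$ at $t=2$ gives
$$\limsup_{k\to\infty}|\alpha_{k+1}-\alpha_k|^{1/k}\le\theta_0. \tag{18}$$
On the other hand, $\alpha_0=1$, $\mathbf v^0=\mathbf0$, and
$$\alpha_{k+1}-\alpha_k=\frac cm\sum_{i\in\Gamma_k}(v_i^k-\alpha_k),\qquad v_i^{k+1}=(1-\rho)v_i^k+\rho\big(c(v_i^k-\alpha_k)-\alpha_{k+1}+\alpha_k\big)$$
for $i\in\Gamma_k$, with $v_i^{k+1}=0$ otherwise.

Assume inductively that $\alpha_k>0$ and $\max_i|v_i^k|\le\alpha_k/2$. Then $c(v_i^k-\alpha_k)\in[-3c\alpha_k/2,-c\alpha_k/2]$ and $\alpha_{k+1}-\alpha_k\in[-3c\alpha_k/2,0]$. Hence
$$|v_i^{k+1}|\le(|1-\rho|+3\rho c)\alpha_k/2\le(1-3c/2)\alpha_k/2\le\alpha_{k+1}/2,$$
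which closes the induction. For $k\ge K$ it follows that
$$|\alpha_{k+1}-\alpha_k|\ge\frac{cN}{2m}(1-3c/2)^k.$$
This contradicts (18).

(iii) Thus $P_1$ and $T$ are coprime. By Gauss's lemma and Bézout's identity over $\mathbb R(\mathsf x)$, there are polynomials with $U_1P_1+U_2T=W(\mathsf x)\not\equiv0$. Almost surely $W(\mathsf x)\ne0$. A root $\lambda$ as in the statement has $P_0(\lambda)\ne0$, so $P_1(\lambda)=0$ and $T(\lambda)\ne0$. It is therefore a pole of $G$, and the Cauchy–Hadamard formula gives the claim. □

We can now state the main result.

**Theorem 4.2** (Exact rate or nonconvergence). *Fix $\eta>0$ and $\rho\in(0,2)$, and let $\tau=\tau_m>0$ be arbitrary. With high probability, the following hold.*

*(i) The run does not converge to any regular point with $t_0t_1<0$.*

*(ii) If the run converges to a regular point $(\mathbf w^*,b^*)$, then $\tau\gtrsim m^{2/3}/\log m$ and*
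$$\limsup_{k\to\infty}\big\|(\mathbf w^k,b^k)-(\mathbf w^*,b^*)\big\|^{1/k}=1-\frac{3+o(1)}{\tau m\,t_0t_1}\ \ge\ 1-\frac{C\log m}{m^{5/3}}.$$
*Moreover, $|F^k-F^*|\le|F^*|/2$ requires $k\gtrsim m^{4/3}/\log m$.*

**Proof.** Suppose the run converges to a regular point. By (12), the bound on $\tau$ holds, $c=o(1)$ and $N<m$. Lemma 4.3 therefore applies to the eigenvalue $\lambda_*$ of Theorem 4.1 and gives $\limsup|F^k-F^*|^{1/k}\ge\lambda_*$.

If $t_0t_1<0$, then $\lambda_*>1$, which contradicts convergence. If $t_0t_1>0$, we obtain the lower bound on the convergence factor, because $F$ is linear in $(\mathbf w,b)$. By Lemma 2.2 the run eventually follows (15), so the spectral radius in Theorem 4.1 gives the matching upper bound. The last claim is Theorem 3.1(ii) with $N\asymp m^{2/3}$. □

Each iteration scans all $m$ samples. In case (ii), the method therefore spends $\Omega(m^{7/3}/\log m)$ operations before $F^k$ is within $50\%$ of its limit.

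### 4.4. A joint update of the intercept

Step (4) fits $\mathbf w$ on the working set with $b$ held fixed. Step (5) then nearly restores the previous value at the sample mean. When $t_0t_1<0$, this reverses the displacement of the hyperplane that (4) intended. To remove the mismatch, replace (4) and (5) by
$$(\mathbf w^{k+1},b^{k+1})=\arg\min_{\mathbf w,b}\ \|\mathbf w\|^2+\tau\sum_{i\in\Gamma_k}\big(\langle\mathbf w,\mathbf x_i\rangle+b-f_i^k-cy_ig_i^k\big)^2. \tag{19}$$
This adds one unknown to the linear system.

**Proposition 4.1.** *Let $\rho=1$. Every fixed point described in Lemma 2.2 is a locally attracting fixed point of (2), (19), (6), with convergence factor at most $\max\{c,1-c\}$.*

**Proof.** By (9), the point satisfies the optimality conditions of (19). Nearby, the working set is $\Gamma$. Put $\mathbf p:=(1-c)\boldsymbol\phi+c\mathbf v$ and $Z:=[X\ \ \mathbf1]$. The next deviation is a linear function of $\mathbf p$, with $\boldsymbol\phi^+=\Pi\mathbf p$ and $\mathbf v^+=(I-\Pi)\mathbf p$, where
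$$\Pi:=\tau Z\big(\operatorname{diag}(I,0)+\tau Z^\top Z\big)^{-1}Z^\top,\qquad0\preceq\Pi\preceq I.$$
Hence $\mathbf p^+=\big((1-c)\Pi+c(I-\Pi)\big)\mathbf p$. This matrix has norm at most $\max\{c,1-c\}$. □

At a regular fixed point, $c\asymp1/\tau$ by (12). The gap between the convergence factor and one is then $\gtrsim1/\tau$, whatever the sign of $t_0t_1$. For the original method it is at best of order $1/(\tau m)$.

## 5. A Gaussian example

We take the means and covariance of [1, Example 5.1], translate the data, and make the classes unbalanced.

**Example 5.1.** Let $\Omega=\operatorname{diag}(0.2,3)$ and $\boldsymbol\pi=(-1,6)^\top$. With probability $0.1$, let $y=1$ and $\mathbf x\sim\mathcal N(\mathbf0,\Omega)$. Otherwise, let $y=-1$ and $\mathbf x\sim\mathcal N(\boldsymbol\pi,\Omega)$. The test error of a classifier is its misclassification probability under this distribution.

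**Corollary 5.1.** *In Example 5.1, fix $\eta>0$ and $\rho\in(0,2)$, and let $\tau=\tau_m$ be arbitrary. With high probability:*

*(i) every global minimizer of (1) has test error below $2\%$;*

*(ii) the run does not converge to any point with test error at most $4.9\%$;*

*(iii) every iterate $k\ge1$ with test error at most $9\%$ satisfies $|\Gamma_{k-1}\cup\Gamma_k|+\log m\gtrsim m/\sqrt k$.*

**Proof.** Let $\Phi$ be the standard normal distribution function. Since $\boldsymbol\pi^\top\Omega^{-1}\boldsymbol\pi=17$, the linear discriminant through the midpoint of the means has error $\Phi(-\sqrt{17}/2)<0.0197$. A large fixed multiple of it has expected $\ell_{ts}$ loss below $0.0198$. The minimum of (1) is thus below $0.0199\,\eta m$ with high probability. The loss dominates the misclassification indicator, so (7) gives (i).

A constant classifier has error at least $0.1$. For $\mathbf w\ne\mathbf0$, put
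$$\varsigma:=\sqrt{\mathbf w^\top\Omega\mathbf w}\in[\sqrt{0.2}\,h,\sqrt3\,h],\qquad A:=b/\varsigma,\qquad A':=(\langle\mathbf w,\boldsymbol\pi\rangle+b)/\varsigma.$$
The error equals $0.1\,\Phi(-A)+0.9\,\Phi(A')$, and $|A-A'|\le\sqrt{17}$.

If the error is at most $0.09$, then $A'\le-1.28$ and $A\ge-1.29$. Hence $0.1A+0.9A'\in[-5.1,-0.86]$. Since $t_1=(\varsigma/h)(0.1A+0.9A')+o(1)$, the point is off-center for $\delta=0.01$, and $t_1<0$. Theorem 3.1(i) gives (iii), which is trivial when $|\Gamma_{k-1}\cup\Gamma_k|>m/C$.

If the error is at most $0.049$, then also $A\ge0.025$, so $t_0\ge0.011$. The point is regular with $t_0t_1<0$, and Theorem 4.2(i) gives (ii). □

The experiments in [1] stop after at most $1000$ iterations. Under any such fixed cap, an output on Example 5.1 that beats the constant classifier by one percentage point must have a constant fraction of the samples in its last two working sets.

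## 6. Conclusion

On the random data considered here, no choice of penalty gives $L_{ts}$-ADMM a general guarantee of convergence to an accurate classifier. At off-center hyperplanes, small working sets force many iterations. At regular limits, the rate is determined up to a factor $1+o(1)$ in its gap from one. Both effects arise from the intercept step.

Our results are asymptotic in $m$ for fixed $n$, and they do not cover hyperplanes through the sample mean. When $t_0t_1>0$, a regular fixed point is locally attracting, but we have not shown that the run reaches it. It also remains open whether the exponent in Theorem 3.1(i) is optimal and whether the joint update (19) converges globally.
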